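# Quantitative Judgment Aggregation for All Concave Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative judgment aggregation (QJA) turns numerical comparisons among $n$ contestants into one score per contestant by minimizing a loss. Concave losses, such as $\ell_p$-loss with $p<1$, resist outliers. However, one must decide which of them to use, and minimizing them is NP-hard in general. We show that every instance has a single score vector that is within a factor of 42 of optimal for *all* nondecreasing concave losses that vanish at zero. No constant factor is possible for two distinct exponents when either exceeds 1. We then give a randomized polynomial-time algorithm that is not told the loss. Its one output is an $O(\log n)$-approximation for all these concave losses, and an $O(\min\{(\log n)^{1-p},\sqrt{\log n}/p\})$-approximation for every $\ell_p$-loss with $0<p\le 1$. Lowering the exponent of $\log n$ below $(1-p)/2$ would improve, in quasi-polynomial time, on the Arora–Rao–Vazirani bound for a gap version of Balanced Separator.

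## 1 Introduction

A recurring difficulty in *social choice* is that reasonable aggregation rules disagree, so whoever picks the rule has much control over the outcome. Statistics faces the same difficulty when an estimator must be picked without knowing the noise.

*Quantitative judgment aggregation* belongs to both fields. Its input is a collection of statements such as "Alice finished 8 minutes ahead of Bob," and its output is a vector of scores whose differences fit these statements. Conitzer et al. [9] measured the fit by total absolute error. Zhang, Cheng, and Conitzer [27] applied the model to contests and raised each error to a power $p$, with smaller $p$ intended for stronger noise. They showed that the problem is solvable in polynomial time for $p\ge1$, and NP-hard to approximate within $1+c/n^2$ for $p<1$. Xu et al. [26] later gave almost-linear time algorithms for $p\ge 1$.

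This leaves two questions about the most robust rules. Which loss should we use if we do not know how frequent or how large the outliers are? And how well can we minimize it efficiently? We are not aware of a published approximation algorithm for $\ell_p$ QJA with $0<p<1$.

We show that, up to a constant factor in the loss, the choice need not be made: *one score vector is near-optimal for every concave loss* (Theorem 1). We also compute one vector in polynomial time whose approximation ratio, for each fixed $0<p<1$, is
$$O\big((\log n)^{\min\{1/2,\;1-p\}}\big)$$
(Theorem 2). Unless the $O(\sqrt{\log n})$ bound for gap Balanced Separator can be improved by a power of $\log n$ in quasi-polynomial time, this exponent is within a factor of two of the best possible, and the factor tends to one as $p\to0$ (Theorem 4). The exact exponent remains open.

### 1.1 Motivating Examples

The first two examples show that neither extreme concave loss yields a vector that is good for the other. Here $\ell_0$-loss is the total weight of the results that are not fitted exactly.

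**Example 1.** Consider contestants $0,\dots,L$. For each $j\ge1$, contestant $j$ ties with $j-1$ in a result of weight $L$, and beats her by 1 in a result of weight 1. Also, contestant $L$ beats contestant $0$ by $L$ in a result of weight $L$. Up to a shift, the unique $\ell_1$ optimum is $x_j=j$, whose $\ell_p$-loss is $L^2$. Equal scores have $\ell_p$-loss only $L^{1+p}+L$.

**Example 2.** Alice beats Bob in $k$ races by distinct margins in $[0,1]$. Two further races record the same wrong margin, $k+1$. The $\ell_0$ optimum adopts the wrong margin and has $\ell_1$-loss at least $k^2$. Equal scores have $\ell_1$-loss at most $3k+2$.

**Example 3.** One estimate says that Alice leads by roughly an hour. Another says that she leads by 2 minutes and 10 seconds, but may be off by whole hours. Together they suggest 1:02:10. Our main tool performs this combination for all contestants at once.

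### 1.2 Additional Related Work

**Simultaneous approximation.** Goel and Estrin [12] asked for one single-sink routing tree that is good for all concave costs, and Goel and Post [13] obtained a constant factor. We follow them in reducing to truncated linear costs and keeping a geometric sequence of scales. A similar choice of scales appears in interpolation theory [6]. Their trees are combined using light shortest-path trees, whereas score vectors need a different operation.

**Phase unwrapping.** On grids, $\ell_p$ QJA is the minimum $L^p$-norm phase unwrapping problem [11]. Resolving a precise periodic measurement by means of a coarser one, as in Example 3, is a familiar idea in that area (see, e.g., [16]).

**Unique Games and synchronization.** Minimizing the violated constraints of a Unique Game with $k$ labels admits ratios $O(\log n)$ [15] and $O(\sqrt{\log n\log k})$ [8]. Min UnCut admits $O(\sqrt{\log n})$ [1]. These objectives ignore the size of a violation. We use angular synchronization [24] with unsquared errors, for which recovery guarantees [25] and Cheeger inequalities [19] are known, and we prove a worst-case $O(\sqrt{\log n})$ ratio for discretized angles.

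**Semidefinite rounding.** Lemma 6 is a version of the structure theorem of Arora, Rao, and Vazirani [3] (see also [20]) that respects rotations. It is known that their argument needs only inequalities along paths [2], and that it can be organized around concentration of Gaussian maxima [4, 23]. We use both ideas, and replace the chaining step by a single Lipschitz envelope.

## 2 Quantitative Judgment Aggregation with Concave Loss

**Definition 1 (QJA with concave loss).** An instance consists of a set $V$ of $n\ge2$ contestants and a set $E$ of $m$ results. Result $e=(a_e,b_e,y_e)$ has weight $w_e>0$ and states that $a_e$ beat $b_e$ by $y_e$. Its *residual* under $x\in\mathbb R^V$ is $r_e(x)=x_{a_e}-x_{b_e}-y_e$. A *concave loss* is a nondecreasing concave function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. We write
$$L_f(x)=\sum_e w_e f(|r_e(x)|),\qquad \mathrm{OPT}_f=\min_x L_f(x).$$
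For $f(t)=t^p$ we write $L_p$ and $\mathrm{OPT}_p$.

We view $(V,E)$ as a multigraph. In algorithmic statements the input is rational, and we rescale it so that the margins $y_e$ are integers. Let $Y=\sum_e|y_e|$. We write $\log$ for the binary logarithm. All proofs are in Appendix A.

Call $x$ a *forest solution* if its residuals vanish on a spanning tree of each component. Each other residual is then a signed sum of margins around a cycle, so it has absolute value at most $Y$.

**Lemma 1.** *Every concave loss is minimized by a forest solution.*

The basic concave losses are the truncations. For $\Delta>0$ and $\rho\in\mathbb R^E$, define
$$T_\Delta[\rho]=\sum_e w_e\min\{|\rho_e|,\Delta\},\qquad T_\Delta(x)=T_\Delta[r(x)],\qquad T^*(\Delta)=\min_xT_\Delta(x).$$
Each is concave and nondecreasing in $\Delta$, and its ratio to $\Delta$ is nonincreasing.

**Lemma 2.** *Let $C,\beta\ge1$. If $T_\Delta(x)\le C\,T_{\beta\Delta}(x')$ for all $\Delta>0$, then every concave loss $f$ satisfies*
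$$L_f(x)\le C\beta\sum_e w_e f\big(|r_e(x')|/\beta\big).$$

### 2.1 One Vector for All Concave Losses

The next lemma produces a vector that behaves like $x$ at scales above $\delta$ and like $z$ at scales below $\delta$.

**Lemma 3 (Splicing).** *Let $x,z\in\mathbb R^V$ and $\delta>0$. Let $\rho_e\equiv r_e(z)\pmod\delta$ for all $e$, and put $M=T_\delta(x)+T_\delta[\rho]$. There is a vector $x'$, computable in deterministic polynomial time, such that:*

1. *$|r_e(x')-r_e(x)|<\delta$ for all $e$, and the results with $r_e(x')\ne\rho_e$ have total weight at most $M/\delta$;*
2. *$T_\Delta(x')\le T_\Delta[\rho]+\Delta M/\delta$ for all $\Delta>0$;*
3. *$T_\Delta(x')\le T_\Delta(x)+2M$ for all $\Delta>0$.*

When we splice at suitably separated scales, the error terms form geometric series. This gives our first main result.

**Theorem 1.** *Every QJA instance has a vector $x$ such that $L_f(x)\le42\,\mathrm{OPT}_f$ for every concave loss $f$.*

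*More generally, given any nonempty finite list $\mathcal Z$ of score vectors, one can compute in deterministic polynomial time a vector $x$ such that $L_f(x)\le42\min_{z\in\mathcal Z}L_f(z)$ for every concave loss $f$.*

QJA is a special case of linear regression, but Theorem 1 fails for regression in general. Take one variable $t$, one residual $kt$, and $k$ residuals $(1-t)/k$. The optimal $\ell_0$- and $\ell_1$-losses are both 1, yet every $t$ has loss at least $k$ under one of them.

### 2.2 Impossibility Beyond $p=1$

Among the $\ell_p$-losses, $p=1$ is the exact boundary for such a result.

**Proposition 1.** *Fix $0<p<q$ with $q>1$. There are instances on $n$ contestants in which every vector has approximation ratio $\Omega\big(n^{(q-\max\{p,1\})/2}\big)$ for $\ell_p$-loss or for $\ell_q$-loss.*

## 3 Computational Aspects of Concave Aggregation

The first part of Theorem 1 merges exact optima, which are hard to find. Our second main result is an efficient version.

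**Theorem 2.** *There is a randomized polynomial-time algorithm that takes a QJA instance and, with probability at least $1-2^{-n}$, outputs a vector $x$ with both of the following properties:*

- *$L_f(x)\le O(\log n)\cdot\mathrm{OPT}_f$ for every concave loss $f$;*
- *$L_p(x)\le O\big(\min\{(\log n)^{1-p},\sqrt{\log n}/p\}\big)\cdot\mathrm{OPT}_p$ for every $0<p\le1$.*

*The hidden constants are absolute.*

The algorithm merges the outputs of the two procedures below.

### 3.1 A $(\log n)^{1-p}$ Ratio When $p\le1$

Let $\beta=\lceil\log n\rceil$. We use the standard region-growing lemma.

**Lemma 4 ([10]).** *Given edge weights $w$, edge lengths $d\ge0$, and $R>0$, one can partition an $n$-vertex graph in deterministic polynomial time so that each cluster lies within distance $R$ of a center, and the edges between clusters have total weight $O(\beta/R)\sum_ew_ed_e$.*

The factor $\beta$ can be charged entirely to the truncation threshold.

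**Lemma 5.** *Given a rational $\delta>0$, one can find in deterministic polynomial time a vector $z$ with $T_\delta(z)\le O(1)\cdot T^*(\beta\delta)$.*

**Proposition 2.** *One can find in deterministic polynomial time a vector $x$ with $T_\Delta(x)\le O(1)\cdot T^*(\beta\Delta)$ for all $\Delta>0$. It is an $O(\log n)$-approximation for every concave loss, and an $O((\log n)^{1-p})$-approximation for every $\ell_p$-loss with $0<p\le1$.*

On graphs that exclude a fixed minor, Lemma 4 holds with $\beta=O(1)$, where distances are measured in the whole graph [17]. The same proof then gives a constant ratio for all concave losses.

These guarantees also say that the scores adapt to an unknown number of outliers.

**Corollary 1.** *Suppose some vector has $\ell_1$-loss $\sigma$ after discarding results of total weight $k$. Then the vector from the first part of Theorem 1 has $\ell_1$-loss at most $84\sigma$ after discarding weight at most $84k$. The vector from Proposition 2 has $\ell_1$-loss $O(\sigma)$ after discarding weight $O(k\log n)$. Neither vector depends on $k$ or $\sigma$.*

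### 3.2 A $\sqrt{\log n}$ Ratio for Fixed $p\le1/2$

Splicing uses $z$ only modulo $\delta$. At each scale it therefore suffices to place the contestants on a circle.

**Definition 2 (Unsquared angular synchronization).** Let $N\ge3$ and $\omega=\exp(2\pi\mathrm i/N)$. Given a weighted multigraph with labels $\theta_e\in\mathbb Z_N$, find complex numbers $\zeta_a$ of modulus one that minimize $\sum_ew_e|\zeta_{a_e}-\omega^{\theta_e}\zeta_{b_e}|$.

Our relaxation has unit vectors $v_a\in\mathbb C^n$ and lengths $d_e\ge0$. Form a graph on $V\times\mathbb Z_N$ by joining $(a_e,s)$ to $(b_e,s+\theta_e)$ with an edge of length $d_e$, for every $e$ and $s$. Let $D$ be its shortest-path distance, possibly infinite, and put $u_{(a,s)}=\omega^sv_a$. The relaxation is
$$\text{minimize }\sum_ew_ed_e\quad\text{subject to}\quad\|u_\xi-u_\eta\|^2\le2D(\xi,\eta)\ \text{ for all }\xi,\eta.\tag{1}$$

**Lemma 6.** *Let $K=32\sqrt{\ln(3n)}$. From any feasible solution of (1), one can efficiently sample complex numbers $(H_a)_{a\in V}$ such that*

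- *$|H_{a_e}-\omega^{\theta_e}H_{b_e}|\le2Kd_e$ always holds for every $e$, and*
- *$\mathbb E\min\{|H_a|,1\}\ge1/2$ for every $a$.*

**Theorem 3.** *Unsquared angular synchronization has a randomized $O(\sqrt{\log n})$-approximation algorithm that succeeds with probability at least $1/2$ and runs in time polynomial in the input size and $N$.*

We apply this theorem at every power of two and splice the answers. Taking $N=3m^2$ suffices, however large the margins and weights are.

**Proposition 3.** *There is a randomized polynomial-time algorithm that, with probability at least $1-2^{-n}$, outputs one vector $x$ with $L_p(x)\le O(\sqrt{\log n}/p)\cdot\mathrm{OPT}_p$ for all $0<p\le1/2$.*

### 3.3 A Barrier When $p<1$

For a set $S$ of vertices in a regular graph, let $\mathrm{cut}(S)$ be the fraction of edges with exactly one end in $S$, and let $\mu(S)=|S|/n$.

**Definition 3 ($\alpha$-gap Balanced Separator).** Given a regular graph and $h>0$, distinguish the following cases.

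- *Yes:* some $S$ with $1/3\le\mu(S)\le2/3$ has $\mathrm{cut}(S)\le h/\alpha$.
- *No:* every $S$ has $\mathrm{cut}(S)\ge2h\,\mu(S)(1-\mu(S))$.

This problem is solvable in polynomial time for some $\alpha=O(\sqrt{\log n})$ [3]. We know of no quasi-polynomial time algorithm with a smaller power of $\log n$. A recent preprint gives a nearly matching integrality gap for the standard semidefinite relaxation of uniform Sparsest Cut [21].

**Theorem 4.** *Fix $0<p<1$ and $0\le\gamma<(1-p)/2$. Suppose $\ell_p$ QJA has a (randomized) polynomial-time $O((\log n)^\gamma)$-approximation. Then for some $c>0$, the $(\log n)^{1/2-c}$-gap Balanced Separator problem is solvable in (randomized) time $n^{O((\log\log n)^3)}$.*

## Broader Impact

Scores that fit well under every concave loss may make a leaderboard less dependent on an arbitrary modeling choice. Our guarantees concern total loss. They do not say that an individual's rank is the same under all near-optimal scores, and they do not address strategic behavior. We have not evaluated the algorithms empirically.

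## A Omitted Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 1.* Fix one score in each component to zero. The hyperplanes $r_e(x)=0$ divide the remaining space into pointed polyhedra, whose vertices are forest solutions. On each polyhedron $L_f$ is concave and nonnegative, hence nondecreasing along every ray. Each point of the polyhedron is a convex combination of vertices plus a recession direction, so some vertex has no greater loss. □

*Proof of Lemma 2.* Let $0=t_0<t_1<\dots<t_k$ include all the numbers $|r_e(x)|$ and $|r_e(x')|/\beta$. Let $s_j$ be the slope of the chord of $f$ over $[t_{j-1},t_j]$, and put $s_{k+1}=0$. At all these points,
$$f(t)=\sum_{j=1}^k(s_j-s_{j+1})\min\{t,t_j\},$$
and the coefficients are nonnegative. Sum the hypotheses for $\Delta=t_j$ with these coefficients, using $\min\{t,\beta\Delta\}=\beta\min\{t/\beta,\Delta\}$. □

*Proof of Lemma 3.* Draw $U$ uniformly from $[0,1)$ and set
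$$x'_a=z_a+\delta\left\lfloor\frac{x_a-z_a}{\delta}+U\right\rfloor .$$
All the differences $x'_a-x_a$ lie in one half-open interval of length $\delta$, and each has mean zero. Hence
$$|r_e(x')-r_e(x)|<\delta,\qquad \mathbb E\,r_e(x')=r_e(x),\qquad r_e(x')\in\rho_e+\delta\mathbb Z.$$

Let $F=\{e:r_e(x')\ne\rho_e\}$. If $|r_e(x)-\rho_e|<\delta$, then $r_e(x')-\rho_e$ is either $0$ or $\delta\,\mathrm{sign}(r_e(x)-\rho_e)$. Comparing means gives $\Pr[e\in F]=|r_e(x)-\rho_e|/\delta$. In every case, therefore,
$$\delta\Pr[e\in F]\le\min\{|r_e(x)-\rho_e|,\delta\}\le\min\{|r_e(x)|,\delta\}+\min\{|\rho_e|,\delta\}.$$
Thus $\mathbb E\,w(F)\le M/\delta$. There are at most $n+1$ possible vectors $x'$, so we can find one with $w(F)\le M/\delta$. This proves part 1, and part 2 follows.

For $e\in F$ we have $|r_e(x')|\le|r_e(x)|+\delta$. For $e\notin F$ we have in addition $|r_e(x')|=|\rho_e|$, so $|r_e(x')|\le|r_e(x)|+\min\{|\rho_e|,\delta\}$. Summing gives
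$$T_\Delta(x')\le T_\Delta(x)+\delta w(F)+T_\delta[\rho]\le T_\Delta(x)+2M.\qquad\square$$

*Proof of Theorem 1.* By Lemma 1, the first statement follows from the second by listing one solution for each spanning forest. The construction below also applies to real inputs. Put
$$T(t)=\min_{z\in\mathcal Z}T_t(z),\qquad S(t)=T(t)/t.$$
By Lemma 2 with $\beta=1$, it suffices to achieve $T_\Delta(x)\le42\,T(\Delta)$ for all $\Delta$.

If a listed vector has all residuals zero, return it. Otherwise $T$ is positive, nondecreasing, concave, and piecewise linear, with $T(t)\to0$ as $t\to0$. The function $S$ is continuous and nonincreasing. Let $t_{\min}$ and $t_{\max}$ be the smallest and largest nonzero absolute residuals in the list. Each $T_t(z)$ is linear in $t$ for $t\le t_{\min}$ and constant for $t\ge t_{\max}$.

**Choosing the scales.** Set $\delta_0=\infty$ and $t_0=t_{\max}$. For $j=1,2,\dots$, choose $\delta_j\in(0,t_{j-1})$ with $T(\delta_j)=T(t_{j-1})/2$, and then proceed as follows.

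- If $S(t_{\min})>2S(\delta_j)$, choose $t_j<\delta_j$ with $S(t_j)=2S(\delta_j)$ and continue.
- Otherwise set $J=j$, $t_J=\min\{t_{\min},\delta_J\}$, and $\delta_{J+1}=0$, and stop.

For $1\le j<J$, this gives
$$T(\delta_{j+1})\le T(\delta_j)/2,\qquad S(\delta_{j+1})\ge2S(\delta_j).\tag{2}$$
Since $S(t_{\max})\le S(\delta_j)\le\sum_ew_e$, the process stops after polynomially many steps. Each new scale solves a linear equation given by a piece of $T$, so bit lengths stay polynomial.

Let $z_j\in\mathcal Z$ attain $T(t_j)$. We claim that
$$T_\Delta(z_j)\le2T(\Delta)\qquad\text{whenever }\delta_{j+1}\le\Delta\le\delta_j.\tag{3}$$
If $\Delta\le t_j$ and $j<J$, then $T_\Delta(z_j)\le T(t_j)=2T(\delta_{j+1})\le2T(\Delta)$. If $\Delta\ge t_j$ and $j>0$, then $T_\Delta(z_j)\le\Delta S(t_j)\le2\Delta S(\delta_j)\le2T(\Delta)$. In the two remaining cases, $\Delta$ and $t_j$ are both at most $t_{\min}$ or both at least $t_{\max}$, so $T_\Delta(z_j)=T(\Delta)$.

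**Splicing.** Let $x_0=z_0$. For $j=1,\dots,J$, obtain $x_j$ by applying Lemma 3 to $x_{j-1}$ and $z_j$ at scale $\delta_j$, with $\rho=r(z_j)$. Write $M_j=T_{\delta_j}(x_{j-1})+T_{\delta_j}(z_j)$.

We show by induction that $M_j\le8T(\delta_j)$. By (3), $M_1\le4T(\delta_1)$. By part 2 of Lemma 3, followed by (3) and (2),
$$M_{j+1}\le T_{\delta_{j+1}}(z_j)+\delta_{j+1}\frac{M_j}{\delta_j}+T_{\delta_{j+1}}(z_{j+1})\le4T(\delta_{j+1})+8\delta_{j+1}S(\delta_j)\le8T(\delta_{j+1}).$$

Now fix $\Delta>0$, and choose $j$ with $\delta_{j+1}\le\Delta\le\delta_j$. If $j\ge1$, part 2 gives
$$T_\Delta(x_j)\le2T(\Delta)+8\Delta S(\delta_j)\le10\,T(\Delta).$$
For $j=0$ the same bound follows from (3). Finally, part 3 and (2) give
$$T_\Delta(x_J)\le T_\Delta(x_j)+2\sum_{i=j+1}^JM_i\le10\,T(\Delta)+16\sum_{i=j+1}^JT(\delta_i)\le42\,T(\Delta).\qquad\square$$

*Proof of Proposition 1.* Let $L=n-1$, $s=\max\{p,1\}-1$, and $W=L^{(q-1+s)/2}$. Take one result $(a,b,1)$ of weight 1, and a path from $a$ to $b$ consisting of $L$ ties of weight $W$. Equal scores show that $\mathrm{OPT}_p\le1$. Evenly spaced scores show that $\mathrm{OPT}_q\le WL^{1-q}$.

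If $x_a-x_b\ge1/2$, the path has $\ell_p$-loss at least $2^{-p}WL^{-s}$, by subadditivity when $p\le1$ and by convexity when $p>1$. Otherwise the first result has $\ell_q$-loss at least $2^{-q}$. In either case, one of the two ratios is at least $2^{-q}L^{(q-1-s)/2}$. □

### A.2 Proofs for Section 3.1

*Proof of Lemma 5.* Let $\Delta=\beta\delta$. For a closed walk $W$, let $y(W)$ be the sum of its margins, signed by direction, and let $d(W)$ be its length. Both count edges with multiplicity. For a budget $B$, let $P_B$ be the set of $d\in[0,\Delta]^E$ with $\sum_ew_ed_e\le B$ and
$$d(W)\ge\min\{|y(W)|,\Delta\}\quad\text{for every closed walk }W\text{ with at most }3n\text{ edges}.\tag{4}$$
For any $x$, the lengths $d_e=\min\{|r_e(x)|,\Delta\}$ satisfy (4), because score differences cancel around a closed walk. So $P_B$ is nonempty if $B\ge T^*(\Delta)$.

We use the round-or-cut method [7]. Given $d\in[0,\Delta]^E$ within the budget, we find either a violated constraint (4) or a vector $z$ with $T_\delta(z)=O(B)$.

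Apply Lemma 4 with $R=\Delta/4$. Keep the edges that lie inside a cluster and have $d_e\le R$. The other edges have total weight $O(\beta B/\Delta)=O(B/\delta)$. Use the Bellman–Ford algorithm on the difference constraints
$$|r_e(z)|\le4d_e\qquad\text{for all kept }e.$$
If they have a solution $z$, then $T_\delta(z)\le4B+\delta\cdot O(B/\delta)=O(B)$.

Otherwise we obtain a simple cycle $C$ of kept edges, necessarily in one cluster, with $|y(C)|>4d(C)$. If $d(C)<\Delta$, then $C$ violates (4), so suppose $d(C)\ge\Delta$. Split $C$ into consecutive arcs, ending each arc as soon as its length reaches $R$. There are at most $d(C)/R+1$ arcs, each shorter than $2R$.

Join every arc endpoint to the cluster's center by a fixed shortest path. This turns the arcs into closed walks $W_j$, each with at most $3n$ edges and with $d(W_j)<4R=\Delta$. Each added path is traversed once in each direction, so $\sum_jy(W_j)=y(C)$. Moreover,
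$$\sum_jd(W_j)\le d(C)+2R\left(\frac{d(C)}R+1\right)\le4d(C)<|y(C)|.$$
Hence some $W_j$ has $d(W_j)<|y(W_j)|$, and it violates (4).

Run the ellipsoid method [14] with this procedure as its separation oracle. In polynomial time it either produces such a $z$ or certifies that $P_B$ is empty. If $T^*(\Delta)=0$, any forest solution is exact. Otherwise, by Lemma 1 and integrality, $T^*(\Delta)$ lies between $\min\{1,\Delta\}\min_ew_e$ and $\Delta\sum_ew_e$. Try a doubling sequence of budgets covering this range and return the best vector found. One of the budgets lies in $[T^*(\Delta),2T^*(\Delta)]$. □

*Proof of Proposition 2.* By Theorem 1, it suffices to build a list in which, for every $\Delta$, some vector $z$ has $T_\Delta(z)=O(T^*(\beta\Delta))$. Include the vectors $z_\delta$ of Lemma 5 for all powers of two $1\le\delta\le\max\{Y,1\}$.

- For $1\le\Delta\le Y$, choose $\delta\le\Delta<2\delta$. Then $T_\Delta(z_\delta)\le2T_\delta(z_\delta)=O(T^*(\beta\Delta))$.
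- For $\Delta\ge Y$, include an $\ell_1$ optimum. Lemma 1 gives $T^*(\Delta)=\mathrm{OPT}_1$, so this vector suffices.
- For $\Delta\le1$, include the vector $z'$ obtained by splicing $z_1$ with the zero vector at scale 1. The margins are integers, so we may take $\rho=0$. Part 2 of Lemma 3 gives $T_\Delta(z')\le\Delta T_1(z_1)=O(\Delta T^*(\beta))=O(T^*(\beta\Delta))$.

The approximation ratios follow from Lemma 2, since $\beta f(t/\beta)\le\beta f(t)$ and $\beta(t/\beta)^p=\beta^{1-p}t^p$. □

*Proof of Corollary 1.* The hypothesis gives $T^*(\Delta)\le\sigma+k\Delta$. Both vectors therefore satisfy $T_\Delta(x)\le C(\sigma+\beta k\Delta)$ for all $\Delta$, where we take $C=42$ and $\beta=1$ for the first. Set $\Delta=\sigma/(\beta k)$ and discard the results with $|r_e(x)|>\Delta$. Their weight is at most $2C\beta k$, and the rest have $\ell_1$-loss at most $2C\sigma$. If $k=0$ or $\sigma=0$, take $\Delta$ sufficiently large or sufficiently small, respectively. □

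### A.3 Proofs for Section 3.2 and Theorem 2

*Proof of Lemma 6.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $\langle g,u\rangle=\mathrm{Re}(g^*u)$. Let $g$ be a standard Gaussian vector in $\mathbb R^{2n}$. Define
$$h(\xi)=\max_{\eta:\,D(\xi,\eta)<\infty}\big(\langle g,u_\eta\rangle-KD(\xi,\eta)\big),\qquad H_a=\frac2N\sum_{s\in\mathbb Z_N}\omega^{-s}h(a,s).$$
By the triangle inequality, $h$ is $K$-Lipschitz with respect to $D$. The first claim now follows from
$$H_{a_e}-\omega^{\theta_e}H_{b_e}=\frac2N\sum_s\omega^{-s}\big(h(a_e,s)-h(b_e,s+\theta_e)\big).$$

For the second claim, put $Q(\xi)=h(\xi)-\langle g,u_\xi\rangle$. We show that $Q(\xi)$ has small variance, and that its mean does not contribute to $H_a$.

**The variance.** Fix $\xi$. For $b\in V$, let $\Pi_b$ be the orthogonal projection onto the real span of $v_b$, $\mathrm iv_b$, and $u_\xi$. Let $Z=\max_b\|\Pi_bg\|$. Each span has dimension at most three, so Jensen's inequality gives
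$$\exp(\mathbb EZ^2/4)\le\sum_b\mathbb E\exp(\|\Pi_bg\|^2/4)\le2^{3/2}n.$$
Thus $\mathbb EZ^2\le4\ln(3n)$.

Let $\eta$ attain the maximum in $h(\xi)$. It does at least as well as $\xi$ itself, so
$$KD(\xi,\eta)\le\langle g,u_\eta-u_\xi\rangle\le Z\|u_\eta-u_\xi\|.$$
By (1), $\|u_\eta-u_\xi\|^2\le2D(\xi,\eta)$. Together these give $\|u_\eta-u_\xi\|\le2Z/K$.

As a function of $g$, the quantity $Q(\xi)$ is a maximum of finitely many affine functions, and its gradient is $u_\eta-u_\xi$ almost everywhere. The Gaussian Poincaré inequality [5] states that $\mathrm{Var}\,F(g)\le\mathbb E\|\nabla F(g)\|^2$ for Lipschitz $F$. Hence
$$\mathrm{Var}\,Q(\xi)\le\frac{4\,\mathbb EZ^2}{K^2}\le\frac1{64}.$$

**The mean.** The map $(a,s)\mapsto(a,s+1)$ preserves $D$ and multiplies every $u_\xi$ by $\omega$. The law of $g$ is invariant under this rotation, so $\mathbb EQ(a,s)$ does not depend on $s$.

Let $X_a=g^*v_a$, so that $\langle g,u_{(a,s)}\rangle=\mathrm{Re}(\omega^sX_a)$. Since $N\ge3$, we have $\sum_s\omega^{-s}=\sum_s\omega^{-2s}=0$. Therefore
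$$H_a-X_a=\frac2N\sum_s\omega^{-s}\big(Q(a,s)-\mathbb EQ(a,s)\big),$$
and the variance bound gives $\mathbb E|H_a-X_a|\le1/4$.

The real and imaginary parts of $X_a$ are independent standard Gaussians. So
$$\mathbb E\min\{|X_a|,1\}=\int_0^1\exp(-t^2/2)\,dt\ge\frac56,$$
and $\mathbb E\min\{|H_a|,1\}\ge5/6-1/4>1/2$. □

*Proof of Theorem 3.* To see that (1) is a relaxation, take any solution $\zeta$. Let $v_a$ be $\zeta_a$ times a fixed unit vector, and let $d_e=|\zeta_{a_e}-\omega^{\theta_e}\zeta_{b_e}|$. Then $\|u_\xi-u_\eta\|\le\min\{2,D(\xi,\eta)\}$, which implies the constraints. These constraints consist of one linear inequality in $d$ and the Gram matrix for each path, and shortest-path computations separate them. So (1) is a semidefinite program that can be solved in the stated time.

We round it by repeated random thresholds, as in [18, 19]. In each round, independently sample $H$ from Lemma 6 and $t$ uniformly from $[0,1]$. Every unassigned vertex $a$ with $|H_a|>t$ receives $\zeta_a=H_a/|H_a|$. Charge the cost of each edge to the first round that assigns one of its endpoints.

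Consider a round that starts with both endpoints of $e$ unassigned, and condition on $H$. Let $A$ and $B$ be $H_{a_e}$ and $\omega^{\theta_e}H_{b_e}$, ordered so that $|A|\ge|B|$.

- Exactly one endpoint is assigned with probability at most $|A|-|B|\le|A-B|$. The edge then costs at most 2.
- Both are assigned with probability at most $|B|$. The edge then costs $\big|A/|A|-B/|B|\big|\le2|A-B|/|A|$.

The expected charge is at most $4|A-B|\le8Kd_e$. Each round assigns a given unassigned vertex with probability at least $1/2$, so the expected number of such rounds is at most 2. The expected total cost is thus at most $16K\sum_ew_ed_e$. By Markov's inequality and a union bound, with probability at least $3/4$ the cost is at most eight times this amount and the process ends within $\lceil\log(8n)\rceil$ rounds.

Finite precision causes no difficulty. A solution of cost zero, if one exists, is found exactly by propagating along a spanning forest. Otherwise some cycle is inconsistent, and the optimum is at least $|1-\omega|\min_ew_e$. Polynomially many bits then make all errors negligible, and a slight increase of each $d_e$ restores the constraints of (1). □

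*Proof of Proposition 3.* **Normalization.** Let $x^F$ be an integer forest solution for a maximum-weight spanning forest. Replace each $y_e$ by $-r_e(x^F)$, and recompute $Y$. This is only a translation of the scores by $x^F$, and it makes the margins on the forest zero.

For an edge $e$ outside the forest and any $x$, the margin $y_e$ is a signed sum of the residuals of $x$ around the fundamental cycle of $e$. Every edge of that cycle has weight at least $w_e$. By subadditivity, $w_e|y_e|^p\le\mathrm{OPT}_p$, and so
$$\sum_ew_e|y_e|^p\le m\cdot\mathrm{OPT}_p\qquad\text{for all }0<p\le1.\tag{5}$$

Let $J\ge1$ be least with $2^J\ge Y$. Put $\delta_j=2^{J-j}$ for $0\le j\le J$, and $N=3m^2$.

**One solution per scale.** For $1\le j<J$, let $\theta_e$ be $Ny_e/\delta_j$ rounded toward zero. Then
$$|y_e-\delta_j\theta_e/N|\le\min\{|y_e|,\delta_j/N\}.$$
Run the algorithm of Theorem 3 with these labels $n+J$ times and keep the best output $\zeta$. With probability at least $1-2^{-n}$, this succeeds for every $j$. We condition on that event, which does not depend on $p$.

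Choose $z_j\in\mathbb R^V$ with $\zeta_a=\exp(2\pi\mathrm i\,z_{j,a}/\delta_j)$, and let $z_J=0$. Define $C_0=\mathrm{OPT}_1$ and
$$C_j=\sum_ew_e\,\mathrm{dist}\big(r_e(z_j),\delta_j\mathbb Z\big)\qquad(1\le j\le J).$$
We claim that for every $x^*\in\mathbb R^V$ and every $0\le j\le J$,
$$C_j\le O(\sqrt{\log n})\sum_ew_e\Big(\min\{|r_e(x^*)|,\delta_j\}+\min\{|y_e|,\delta_j/N\}\Big).\tag{6}$$
For $1\le j<J$, compare $\zeta$ with the solution $\exp(2\pi\mathrm i\,x^*_a/\delta_j)$, using the rounding bound above and
$$4\,\mathrm{dist}(t,\mathbb Z)\le|\exp(2\pi\mathrm it)-1|\le2\pi\,\mathrm{dist}(t,\mathbb Z).$$
For $j=0$, Lemma 1 gives $C_0=T^*(\delta_0)$. For $j=J$, integrality gives $C_J=0$.

**Splicing the scales.** Let $x_0$ be an $\ell_1$-optimal forest solution, found by linear programming. Obtain $x_j$ by splicing $x_{j-1}$ with $z_j$ at scale $\delta_j$, taking $\rho_e$ to be a representative of $r_e(z_j)$ modulo $\delta_j$ nearest to zero. The output is $x=x_J$.

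Write $c_j=C_j/\delta_j$. Let $\tau_0=0$ and $\tau_j=(T_{\delta_j}(x_{j-1})+C_j)/\delta_j$ for $j\ge1$. By part 2 of Lemma 3, and directly for $j=0$,
$$T_{\delta_{j+1}}(x_j)\le C_j+\delta_{j+1}\tau_j.$$
Hence $\tau_{j+1}\le\tau_j+2c_j+c_{j+1}$, which gives $\tau_j\le3\sum_{i\le j}c_i$.

Let $W(t)$ be the total weight of the results with $|r_e(x)|>t$. By part 1 of Lemma 3,
$$|r_e(x)-r_e(x_{j-1})|<\delta_j+\dots+\delta_J<2\delta_j.$$
We bound $W(t)$ in three ranges.

- If $t\ge3\delta_0$, then $W(t)=0$, because $|r_e(x_0)|\le\delta_0$.
- If $3\delta_j\le t<6\delta_j$ for some $j\ge1$, every result counted has $|r_e(x_{j-1})|>\delta_j$. So $W(t)\le\tau_j$.
- If $t<3$, then $W(t)\le\tau_J$ by part 1, because the last splice has $\rho=0$.

In every case $W(t)\le3\sum_{j:\,t<6\delta_j}c_j$. Therefore
$$L_p(x)=\int_0^\infty pt^{p-1}W(t)\,dt\le18\sum_{j=0}^J\delta_j^{p-1}C_j.\tag{7}$$

**Summing over the scales.** For $t\ge0$ and $0<p\le1/2$, splitting the sum at $\delta_j=t$ gives
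$$\sum_j\delta_j^{p-1}\min\{t,\delta_j\}\le\frac{t^p}{1-2^{-p}}+\frac{t^p}{1-2^{p-1}}=O(t^p/p).$$
Substitute (6) into (7), with $x^*$ an $\ell_p$ optimum. Apply the last bound with $t=|r_e(x^*)|$ and with $t=N|y_e|$ to get
$$L_p(x)\le O\!\left(\frac{\sqrt{\log n}}p\right)\Big(\mathrm{OPT}_p+N^{p-1}\sum_ew_e|y_e|^p\Big).$$
Since $N^{p-1}\le1/m$, inequality (5) completes the proof. □

*Proof of Theorem 2.* Apply the second part of Theorem 1 to the outputs of Propositions 2 and 3. For $p>1/2$ the minimum in the statement is $(\log n)^{1-p}$, so Proposition 3 is needed only for $p\le1/2$. □

### A.4 Proof for Section 3.3

*Proof of Theorem 4.* The contestants will be tuples of vertices, compared with permuted copies of themselves. The use of tuples and permutations to encode expansion follows Raghavendra and Steurer [22].

**The instance.** Choose $\gamma'$ with $\gamma/(1-p)<\gamma'<1/2$. Let $k$ be the least product of an initial segment of the primes that is at least $(\log n)^{\gamma'}$. By Chebyshev's estimates, its prime factors are $O(\log k)$, and $k=(\log n)^{\gamma'+o(1)}$.

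Let $b=\lceil2\log_{9/5}k\rceil$. Let $\pi$ be a permutation with exactly $b$ cycles of length $\ell$ for each prime $\ell$ dividing $k$, and no other cycles. It has order $k$ and acts on $\nu=O((\log k)^3)$ coordinates. Put $\alpha=\nu k$. For some $c>0$ and all large $n$, we have $\alpha\le(\log n)^{1/2-c}$, so it suffices to solve the $\alpha$-gap problem.

Given a regular graph $G$ and a number $h$, create a contestant for each $\nu$-tuple $A$ of vertices of $G$, with the following results:

- $(\pi A,A,1)$ with weight $h/n^\nu$, for every $A$;
- $(A,A',0)$ with weight $1/(n^\nu\deg G)$, for every $A'$ obtained by moving one coordinate of $A$ along an edge.

Any self-comparisons add only a constant to the loss and may be withheld from the approximation algorithm. Let $A$ be uniformly random, and let $A^{(i)}$ be obtained by moving coordinate $i$ to a random neighbor. The loss of $x$ is $h\Phi+\Psi$, where
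$$\Phi=\mathbb E|x_{\pi A}-x_A-1|^p,\qquad\Psi=\sum_{i=1}^\nu\mathbb E|x_A-x_{A^{(i)}}|^p.$$

**The Yes case.** Let $S$ be the balanced set. The *pattern* of $A$ is the string in $\{0,1\}^\nu$ recording which coordinates lie in $S$. Call a pattern *good* if, for each prime $\ell\mid k$, it is nonconstant on some $\ell$-cycle of $\pi$. A random pattern is constant on a given cycle with probability at most $5/9$, independently across cycles. It therefore fails to be good with probability at most $k(5/9)^b\le1/k$.

Goodness is invariant under $\pi$, and every good pattern has an orbit of size exactly $k$. Number each such orbit $0,\dots,k-1$ in the order given by $\pi$. Let $x_A$ be the number of the pattern of $A$, or $0$ if that pattern is not good.

The result $(\pi A,A,1)$ has residual $-k$ with probability at most $1/k$, residual $-1$ with probability at most $1/k$, and residual $0$ otherwise. So $\Phi\le2k^{p-1}$. Moving a coordinate changes the pattern with probability $\mathrm{cut}(S)\le h/\alpha$, so $\Psi\le\nu k^ph/\alpha=hk^{p-1}$. Hence $\mathrm{OPT}_p\le3hk^{p-1}$.

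**The No case.** We first show that every real function $F$ on the vertices of $G$ satisfies
$$\mathbb E_{(a,a')\text{ an edge}}|F(a)-F(a')|^p\ \ge\ h\,\mathbb E_{a,a'\text{ independent}}|F(a)-F(a')|^p.\tag{8}$$
For indicator functions, this is the No condition. It therefore suffices to write $|F(a)-F(a')|^p$ as a nonnegative combination of cut indicators $|\mathbf 1_S(a)-\mathbf 1_S(a')|$. As in Lemma 2, it is a nonnegative combination of terms $\min\{|F(a)-F(a')|,\Delta\}$. Each term is $\Delta$ times the probability that a randomly shifted grid of spacing $\Delta$ separates the two values. The indicator that a partition separates two points is half the sum of the cut indicators of its parts. This proves (8).

Let $B$ be an independent copy of $A$. Change $A$ into $B$ one coordinate at a time. By subadditivity of $t^p$ and by (8), $\mathbb E|x_A-x_B|^p\le\Psi/h$. The pair $(\pi A,B)$ has the same distribution as $(A,B)$, so $\mathbb E|x_{\pi A}-x_A|^p\le2\Psi/h$. One more use of subadditivity gives $1\le\Phi+2\Psi/h$. Thus every $x$ has loss at least $h/2$.

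**Distinguishing the cases.** The gap between the two optima is at least $k^{1-p}/6\ge(\log n)^{\gamma'(1-p)}/6$. On $n^\nu$ contestants, the assumed algorithm has ratio $O((\nu\log n)^\gamma)=(\log n)^{\gamma+o(1)}$, which is asymptotically smaller. For large $n$, the loss of its output therefore distinguishes the two cases, in time $n^{O(\nu)}=n^{O((\log\log n)^3)}$. □
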